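# THE EXACT DESIGN OF TANH NETWORKS: A REALIZATION THEOREM FOR CONTINUOUS TIME AND FINITE INPUT SETS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We determine which input-output behaviors a finite recurrent network of tanh units can produce without any error. The networks run in continuous time and have no leak term. Their input is piecewise constant, takes values in an arbitrary finite set, and enters only through the weighted sums of the units.

We prove that these behaviors are exactly those of polynomial control systems on bounded semialgebraic sets that are invariant in both directions of time. They are also exactly those of quadratic systems that conserve the Euclidean norm. For the tanh activation, this answers the realization question of Defourneau and Petreczky, who gave a necessary condition. The theorem fails for input sets with an accumulation point.

The result tells when a differential equation known a priori can be built into a network exactly. The solutions of a polynomial system can be reproduced if and only if their initial values lie in an invariant set of the above kind. For an initial value that satisfies the Lie rank condition, this means that its orbit is bounded, which is decidable for rational data. The frictionless circular pendulum has an exact network on every bounded range of energies. The Lorenz system has none on any open set of initial values, although it has one after a slight change of speed.

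# 1. INTRODUCTION

An engineer who knows the differential equations of a process would like to write them into a neural network instead of learning them again from data. Cozzio-Büeler [Cozz95] proposed a design method for this purpose. The equations are brought into polynomial form, and the weights are chosen to match finitely many derivatives of the solution. The resulting networks are approximate, and nonlinear equations force an additional layer of polynomial units on them.

Behind this method lies a more basic question: which dynamical knowledge can a network of ordinary units hold exactly? Approximation theorems do not answer it. They accept an error on a finite time interval, and in a chaotic system this error soon dominates the forecast. In control theory, the question is known as the realization problem. Defourneau and Petreczky [Defo19] put it first in their list of problems for recurrent networks and studied it for finite input sets.

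In this paper, we solve the problem for continuous-time tanh networks without leak and for every finite input set. Theorem (4.8) shows that three classes of systems have the same input-output behaviors:

- finite tanh networks whose input only shifts the thresholds;
- polynomial systems on bounded semialgebraic sets that are invariant in both directions of time;
- quadratic systems that conserve the Euclidean norm.

In the last two classes, each input value selects its own vector field. A network therefore has to imitate both multiplication and switching, although it has a unit for neither.

Chapter 2 fixes the models, and chapter 3 reviews earlier work. Chapter 4 develops the construction and proves the realization theorem, together with a criterion for a given differential equation. In chapter 5, we apply the criterion to two benchmarks of [Cozz95] and examine the role of the finite input set. Chapter 6 discusses the scope of the results.

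# 2. NETWORKS AND POLYNOMIAL SYSTEMS

## 2.1 Basic Architectures

Let $U\subset\mathbb R^l$ be finite and nonempty. An *input* is a right-continuous function $u:[0,\infty)\to U$ with finitely many jumps in each bounded interval. A *network* is a system

$$v'=W\tanh(Av+Bu+b),\qquad y=C\tanh(Av+Bu+b),\tag{2-1}$$

with constant real weights and thresholds, where tanh acts on each component. Its solutions exist for all time. A unit without incoming connections supplies constants, so we may work equally well with the logistic function

$$\sigma(z)=\frac1{1+e^{-z}}=\frac{1+\tanh(z/2)}2 .$$

A *polynomial system* has the form

$$x'=f_u(x),\qquad y=h_u(x),\qquad x\in\mathbb R^n,\tag{2-2}$$

where $f_u$ and $h_u$ are arbitrary polynomial maps, one pair for each $u\in U$. We write $D_u$ for differentiation along $f_u$. The system is *lossless quadratic* if every $h_u$ is linear, every $f_u$ is homogeneous quadratic, and $x\cdot f_u(x)=0$ identically.

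A set $X$ is *invariant* if, for every $u\in U$, each solution of $x'=f_u(x)$ that starts in $X$ exists and stays in $X$ for all positive and negative times. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities.

The *response* of an initial state is the map from inputs to outputs. A network *reproduces* (2-2) on a set $X_0$ if each $x_0\in X_0$ has a network state $v_0$ that gives the same output for every input, as long as the solution of (2-2) exists.

## 2.2 Problems

The usual transformation into polynomial form names every awkward expression as a new variable. For networks, this procedure meets two difficulties:

1. A quantity $r$ is the output of a logistic unit if $\log(r/(1-r))$ is an affine function of the state. Then $r'/(r(1-r))$ must be a linear combination of further units, which make demands of their own. It is not clear that the process ends.

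2. A finite shift of its threshold never turns a unit off. The units needed for one input value therefore remain active for all others.

# 3. NETWORK DESIGN FROM DIFFERENTIAL EQUATIONS

## 3.1 Approximate Designs

In [Funa93], Funahashi and Nakamura approximate trajectories on finite intervals by recurrent networks. Sontag [Sont92] treats systems with inputs. The design in [Cozz95] uses network classes that are closed under multiplication, an idea due to Cotter [Cott90]. Trautner and Ravela [Trau19] represent polynomial equations exactly, but they admit product units.

## 3.2 Normal Forms

Kerner [Kern81] reduces a wide class of equations to quadratic ones, and Brenig [Bren88] reduces them to Lotka-Volterra form. Moreau, Louiès, Vandewalle and Brenig [More99] apply the latter reduction to sigmoidal networks. Torres de Lizaur [Torr21] embeds polynomial flows on spheres into norm-conserving quadratic flows. We use a Lotka-Volterra form as an intermediate step, and a version of the last embedding for the easy direction of our theorem.

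## 3.3 Realization Theory

The closest work is [Defo19], continued in [Gonz22]. These papers embed recurrent networks into polynomial or rational systems. In [Defo19], this yields a necessary condition for realizability: the algebra generated by the output and its derivatives has finite transcendence degree. Every polynomial system meets this condition, so section 5.2 shows that it is not sufficient. We know of no earlier condition that is both necessary and sufficient.

# 4. EXACT REALIZATION OF POLYNOMIAL SYSTEMS USING NEURAL NETWORKS

## 4.1 Motivation

The states of our network will be logarithms of positive functions on the state space of the given system. If $\log r$ and $\log(1-r)$ are both affine in these states, then $r$ is the output of a unit. In section 4.2, we show that such an $r$ can also be switched on and off by the input. In section 4.3, we construct a finite family of these functions that is closed under differentiation in the required sense, starting from a Lotka-Volterra system on a simplex. Section 4.4 provides such a system for every bounded invariant semialgebraic set.

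## 4.2 Switching by Thresholds

For $0<r<1$ and $c>0$, consider the two units

$$\mu_c(r)=\sigma(\log r+\log c)=\frac{cr}{1+cr},\qquad
\nu_c(r)=\sigma\Big(\log\frac r{1-r}+\log c\Big)=\frac{cr}{1-r+cr}.$$

They satisfy

$$\nu_1(r)=r,\qquad (1+c)\,\mu_c=c\,\nu_{1+c}.\tag{4-1}$$

From (4-1) we obtain $r=6(\mu_2-\mu_1)-4(\nu_3-\nu_1)+3(\nu_2-\nu_1)$. Consequently,

$$u\,r=6(\mu_{2^u}-\mu_1)-4(\nu_{3^u}-\nu_1)+3(\nu_{2^u}-\nu_1)\qquad\text{for }u\in\{0,1\}.\tag{4-2}$$

This is an exact switch in which $u$ only shifts thresholds. Larger input sets require differences of higher order, and these lead to a question in arithmetic.

For a function $F$ on the positive rationals, put $\Delta_xF(c)=F(xc)-F(c)$. We say that $F$ has *degree at most $k$* if $\Delta_{x_0}\cdots\Delta_{x_k}F=0$ for all positive rationals $x_0,\dots,x_k$. On the group generated by finitely many primes, such a function is an ordinary polynomial of degree at most $k$ in the exponents.

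*Theorem* (4.1): Let $P,Q:\mathbb Q_{>0}\to\mathbb R$ have degree at most $k$, and let

$$(1+c)\,P(c)=c\,Q(1+c)\qquad\text{for all }c\in\mathbb Q_{>0}.\tag{4-3}$$

Then $P=0$ and $Q(1)=0$.

The proof combines a descent, in the spirit of the theory of additive functions [Erdo46], with the familiar use of cyclotomic factors to split the neighbors of a power (see [Balo98]).

Proof:

Let $\mathcal P$ consist of all primes up to some bound, with $|\mathcal P|>k$. Let $\Gamma\cong\mathbb Z^{\mathcal P}$ be the group they generate. Fix a norm on the finite-dimensional space $\Pi$ of polynomials of degree at most $k$ on $\Gamma$. For an integer $a\ge1$, define $P_a,Q_a\in\Pi$ and $N(a)$ by

$$P_a(s)=P(as),\qquad Q_a(s)=Q(as),\qquad N(a)=\max(\|P_a\|,\|Q_a\|).$$

The letter $K$ denotes constants that are independent of $a$ and of the integer $j$ below.

1) *Polynomial growth*: We show that, for all large $a$,

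$$N(a)\le K\max_{a'\le 2a/3}N(a').\tag{4-4}$$

If some $p\in\mathcal P$ divides $a$, then $P_a$ and $Q_a$ are translates of $P_{a/p}$ and $Q_{a/p}$ by $p$, and (4-4) follows.

Otherwise, let $T_\pm$ be the set of integers $b\in\Gamma$ for which $a\pm b$ is divisible by some prime in $\mathcal P$. We claim that, for either sign, a polynomial $F\in\Pi$ with $F(1/b)=0$ for all $b\in T_\pm$ is zero.

For $p\in\mathcal P$, choose $b_p\in\{1,\dots,p-1\}$ with $b_p\equiv\mp a \pmod p$. Then $b_p\in\Gamma$. By Fermat's theorem, $T_\pm$ contains

$$b_p\prod_{q\in\mathcal P\setminus\{p\}}q^{(p-1)n_q}\qquad\text{for all integers }n_q\ge0 .$$

Hence $F$ vanishes on the whole hyperplane where the exponent of $p$ is zero. It is therefore divisible by all $|\mathcal P|>k$ coordinate functions, which proves the claim.

Since $\Pi$ has finite dimension, a finite subset of $T_\pm$ already has this property. The maximum of $|F(1/b)|$ over that subset is a norm on $\Pi$. The sets $T_\pm$ depend only on the residue of $a$ modulo $\prod_{p\in\mathcal P}p$. Thus there is a bound $b^*$, independent of $a$, such that

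$$\|P_a\|\le K\max_{b\in T_+,\ b\le b^*}|P(a/b)|,\qquad
\|Q_a\|\le K\max_{b\in T_-,\ b\le b^*}|Q(a/b)| .$$

For $a\ge3b^*$, equation (4-3) gives

$$P\Big(\frac ab\Big)=\frac a{a+b}\,Q\Big(\frac{a+b}b\Big),\qquad
Q\Big(\frac ab\Big)=\frac a{a-b}\,P\Big(\frac{a-b}b\Big).$$

Write $a\pm b=pa'$ with $p\in\mathcal P$, so that $a'\le2a/3$. The right-hand sides are $Q_{a'}(p/b)$ and $P_{a'}(p/b)$, multiplied by factors of at most $3/2$. Since $p/b$ ranges over a finite set, (4-4) follows. Iteration yields $N(a)\le Ka^\kappa$ for some $\kappa\ge0$.

2) *Vanishing*: Fix an integer $w\ge2$ in $\Gamma$. Let $j$ run through the products $3,\ 3\cdot5,\ 3\cdot5\cdot7,\dots$ of the first odd primes. Euler's function then satisfies $\varphi(j)/j\to0$.

The cyclotomic factorization writes $w^j+1=x_1\cdots x_t$, with $t\le j$ and positive integers $x_i\le(w+1)^{\varphi(j)}$. Expanding the operator $\prod_i(1+\Delta_{x_i})$, we get

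$$Q(1+w^{-j})=\sum_{|I|\le k}\Big(\prod_{i\in I}\Delta_{x_i}\Big)Q(w^{-j}).$$

This is a signed sum of at most $Kj^k$ values $Q_a(w^{-j})$ with $a\le(w+1)^{k\varphi(j)}$. Each has modulus at most $Kj^kN(a)$. By (4-3),

$$|P(w^{-j})|\le K\,w^{-j}\,j^{2k}\,(w+1)^{\kappa k\varphi(j)}\longrightarrow0 .$$

But $P(w^{-j})$ is a polynomial in $j$, so it vanishes for all $j$. Hence $P(1/w)=0$ for every integer $w\in\Gamma$, and therefore $P=0$ on $\Gamma$. Since $\mathcal P$ can be enlarged at will, $P=0$.

Now (4-3) gives $Q(2^i)=0$ for all $i\ge1$. This is a polynomial in $i$, so $Q(1)=0$. ❑

*Theorem* (4.2): Let $U\subset\mathbb R^l$ be finite and $u_*\in U$. There is a finite linear combination of functions

$$\sigma\big(\alpha\log r+\beta\log(1-r)+\gamma\cdot u+\delta\big)$$

that, for all $0<r<1$, equals $r$ at $u=u_*$ and $0$ at every other $u\in U$. The number of terms is bounded in terms of $|U|$ alone.

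Proof:

For $|U|=1$, take $\nu_1$. Otherwise, let $u_0,\dots,u_k$ be the other input values. Let $E$ be the span of all $\mu_c$ and $\nu_c$ with rational $c>0$. Let $E_0\subset E$ be the span of all $(k+1)$-fold differences of the maps $c\mapsto\mu_c$ and $c\mapsto\nu_c$.

Suppose that a linear functional $L$ on $E$ vanishes on $E_0$. By (4-1), the functions $P(c)=L\mu_c$ and $Q(c)=L\nu_c$ satisfy the assumptions of theorem (4.1). Thus $L\nu_1=0$. This holds for every such $L$, so $r=\nu_1\in E_0$.

It remains to switch a single difference. Such a difference has the form

$$\sum_{I\subset\{0,\dots,k\}}(-1)^{k+1-|I|}\,\sigma\Big(z+\sum_{i\in I}\log x_i\Big),$$

where $z$ is $\log r+\log c$ or $\log(r/(1-r))+\log c$. Choose affine functions $\lambda_i$ on $\mathbb R^l$ with $\lambda_i(u_*)=1$ and $\lambda_i(u_i)=0$, and replace $\log x_i$ by $\lambda_i(u)\log x_i$. At $u_*$, nothing changes. At $u_i$, the terms with and without $i$ cancel in pairs. ❑

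## 4.3 Choice of a Closed Set of Units

In this section, $X$ is invariant under smooth vector fields $f_u$, and all functions are regarded as functions on $X$. A *frame* is a list of smooth positive functions $p_1,\dots,p_m$, with $m\ge2$, such that

$$\sum_kp_k=1,\qquad \frac{D_up_k}{p_k}\in\Phi:=\operatorname{span}(p_1,\dots,p_m)\quad\text{for all }k\text{ and }u.\tag{4-5}$$

For a finite set $S$ of positive functions, let $\langle S\rangle$ be the multiplicative group generated by $S$ and the positive constants. We call $r$ a *share* if both $r$ and $1-r$ belong to $\langle S\rangle$. In particular, $F/(F+G)$ is a share whenever $F$, $G$ and $F+G$ belong to $\langle S\rangle$.

*Theorem* (4.3): For every frame, there are a set $S$ of $O(m^{14})$ positive functions and a set of $O(m^{18})$ shares whose span $V$ satisfies

$$\Phi\subset V,\qquad D_ug/g\in V\quad\text{for all }g\in S,\ u\in U.$$

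Both sets are given by formulas in $p_1,\dots,p_m$ that depend only on $m$.

Proof:

A prime denotes any one of the derivatives $D_u$.

1) *Multipliers*: Define

$$\begin{aligned}
\mathcal L&=\{\tfrac12\}\cup\{(a\pm p_k)/5:\ a\in\{2,3\},\ 1\le k\le m\},\\
\mathcal M&=\{1\}\cup\{25\ell/\tilde\ell,\ \ 25\ell^2/\tilde\ell,\ \ 25\ell\tilde\ell:\ \ell,\tilde\ell\in\mathcal L\},\\
\mathcal H&=\{\ell+1000\tilde\ell:\ \ell,\tilde\ell\in\mathcal L\},
\end{aligned}$$

and let $\mathcal D=\mathcal L\cup\mathcal M\cup\mathcal H$. The set $\mathcal L$ spans $\Phi$ and is closed under $\ell\mapsto1-\ell$. For $\ell=(a\pm p_k)/5$, we have $\ell'=(\ell-a/5)\,p_k'/p_k$. Hence

$$\ell'\in\ell\Phi+\Phi\qquad\text{for all }\ell\in\mathcal L.\tag{4-6}$$

A *positive cubic* is an expression $\sum_{i,j,k}\gamma_{ijk}p_ip_jp_k$ with all $m^3$ coefficients positive. Expressions of lower degree are raised to degree three by factors $\sum p_k=1$. Every $\ell\in\mathcal L$ is a linear form in the $p_k$ with coefficients in $[1/5,4/5]$. Thus the members of $\mathcal L$ and $\mathcal H$ are positive cubics.

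Let $\eta\in\mathcal M$ have the denominator $d\in\{1,\tilde\ell\}$, and let $\ell\in\mathcal L$ and $\beta\in\mathcal H$. After multiplying out, the coefficients of $d\eta$ lie in $[1,20]$. Those of $d\ell$ are at most $4/5$, and those of $d\beta$ are at least $40$. Therefore $d(\eta-\ell)$ and $d(\beta-\eta)$ are positive cubics as well. Altogether, we have listed $O(m^4)$ positive cubics.

2) *States*: Write each listed cubic as $c_1+\dots+c_{m^3}$, with its terms in a fixed order. Every term satisfies $c_k'\in c_k\Phi$. A *segment* of the cubic is a function

$$G=\delta c_i+c_{i+1}+\dots+c_{j-1}+\eta c_j,\qquad i<j,\quad\delta,\eta\in\mathcal D.\tag{4-7}$$

Let $S$ consist of the $p_k$ and all segments. There are $O(m^4\cdot m^6\cdot m^4)$ of them.

Since $1\in\mathcal D$, each listed cubic is itself a segment. Consequently, $\langle S\rangle$ contains all terms $c_k$ and all of $\mathcal D$. It also contains the differences $\eta-\ell$ and $\beta-\eta$ for $\ell\in\mathcal L$, $\eta\in\mathcal M$ and $\beta\in\mathcal H$.

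We let $V$ be the span of the shares named in the rest of the proof. Each $\ell\in\mathcal L$ is a share. This gives $\Phi\subset V$ and hence $p_k'/p_k\in V$. For a segment $G$, we show that the derivative of each summand in (4-7), divided by $G$, lies in $V$.

3) *Inner terms*: For $i<k<j$ and $\ell\in\mathcal L$, the function $G$ is a sum of two segments,

$$G=(\delta c_i+\dots+\ell c_k)+\big((1-\ell)c_k+\dots+\eta c_j\big).$$

The first of them, divided by $G$, is a share. Subtracting the shares for $\ell=(2\pm p_s)/5$ gives $p_sc_k/G\in V$ for every $s$. Hence $c_k'/G\in V$.

4) *End terms*: The two ends are symmetric, so we treat $\eta c$ with $c=c_j$. Consider the linear space

$$\mathcal N=\{F:\ Fc/G\in V\}.$$

It suffices to show that $\mathcal N$ contains $\eta'$ and $\eta\Phi$.

For $\theta\in\mathcal D\cup\{0\}$, let $G_\theta$ be (4-7) with $\theta$ in place of $\eta$. Then $G_\theta\in\langle S\rangle$. This includes $G_0$, which is a shorter segment or equals $\delta c_i$.

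Let $\alpha\in\mathcal D\cup\{0\}$ with $\eta-\alpha\in\langle S\rangle$. Since $G=G_\alpha+(\eta-\alpha)c$, the function $(\eta-\alpha)c/G$ is a share. Thus

$$\eta-\alpha\in\mathcal N.\tag{4-8}$$

Suppose in addition that $\beta\in\mathcal D$, and that $\beta-\eta$ and $\beta-\alpha$ lie in $\langle S\rangle$. Then $t=(\eta-\alpha)/(\beta-\alpha)$ is a share. Since $G=(1-t)G_\alpha+tG_\beta$, so is $tG_\beta/G$. Their difference is

$$\frac{tG_\beta}G-t=\frac{t(\beta-\eta)c}G=\Big(\eta-\alpha-\frac{(\eta-\alpha)^2}{\beta-\alpha}\Big)\frac cG .$$

Together with (4-8), this gives

$$\frac{(\eta-\alpha)^2}{\beta-\alpha}\in\mathcal N.\tag{4-9}$$

There are three cases. In each of them, step 2 supplies the required memberships in $\langle S\rangle$.

- Let $\eta\in\mathcal L$. Apply (4-9) with $\alpha=0$ and with $\beta=25\eta/\tilde\ell$ or $\beta=25\eta^2/\tilde\ell$. We get $\eta\tilde\ell\in\mathcal N$ and $\tilde\ell\in\mathcal N$ for all $\tilde\ell\in\mathcal L$. Thus $\eta\Phi+\Phi\subset\mathcal N$, and this space contains $\eta'$ by (4-6).

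- Let $\eta\in\mathcal M$. Apply (4-9) with $\alpha=\ell$ and $\beta=\ell+1000\tilde\ell$. We get $(\eta-\ell)^2/\tilde\ell\in\mathcal N$. Subtracting the cases $\ell=(a\pm p_k)/5$ gives $p_k(\eta-a/5)/\tilde\ell\in\mathcal N$ for $a=2,3$. Hence $\eta\Phi/\tilde\ell\subset\mathcal N$ for every $\tilde\ell$. The choice $\tilde\ell=\frac12$ gives $\eta\Phi\subset\mathcal N$. Finally, $\eta'/\eta$ is a combination of functions $\ell'/\ell\in\Phi+\Phi/\ell$, so $\eta'\in\mathcal N$.

- Let $\eta\in\mathcal H$. Apply (4-8) with $\alpha=0$ and with $\alpha=25\ell\tilde\ell$, and subtract. Then $\mathcal N$ contains all products of two members of $\Phi$. Since $\eta\in\Phi$, it contains $\eta\Phi$ and $\eta'$.

Each segment has used $O(m^4)$ shares, which gives the stated total. ❑

*Theorem* (4.4): Let $X$ carry a frame with $m$ members, and let the components of all output maps $h_u$ lie in $\Phi$. Then one network produces the responses of all states in $X$. It has $O(m^{18})$ units, with a constant that depends only on $|U|$.

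Proof:

Take $S$ and $V$ from theorem (4.3), and put $\psi=(\log g)_{g\in S}$. For every share $r$, the functions $\log r$ and $\log(1-r)$ are affine in $\psi$. Apply theorem (4.2) to each of the $O(m^{18})$ shares and to each $u_*\in U$, and collect all resulting units.

Every family $(F_u)_{u\in U}$ of members of $V$ can now be written as

$$F_u(x)=w\cdot\sigma\big(A\psi(x)+Bu+b\big)\qquad(x\in X,\ u\in U),$$

with a weight vector $w$ that is independent of $x$ and $u$. The families $F_u=D_ug/g$ give the rows of $W$. The components of $h_u$ give the rows of $C$.

For every input, $\psi(x(t))$ then solves the network equation. By uniqueness, it is the solution with initial state $\psi(x(0))$, and its output is $h_{u(t)}(x(t))$. ❑

## 4.4 Transformation of Polynomial Systems into Frames

An *algebraic piece* is a compact set $Y\subset\mathbb R^N$ that is open in some real algebraic set and invariant under given polynomial vector fields $\xi_u$, $u\in U$. Openness refers to the Euclidean topology.

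*Theorem* (4.5): Every nonempty algebraic piece carries a frame whose span contains any prescribed finite set of polynomials.

Proof:

Let $Y$ be open in the algebraic set $Z$, and choose a closed box $K$ with $Y$ in its interior. The sets $Y$ and $(Z\cap K)\setminus Y$ are compact and disjoint. By the Weierstrass theorem, some polynomial $q$ satisfies $|q|<1$ on the first and $q>1$ on the second. We adjoin $q$ as a coordinate and rescale the box $K\times[-1,1]$. Thus we may assume that

$$Y=Z\cap[0,1]^N\subset(0,1)^N .$$

Let $F\ge0$ be a polynomial with zero set $Z$, and let $\omega=\prod_iy_i(1-y_i)$. The polynomial $\omega+F$ is strictly positive on the closed cube. Expand it in the Bernstein basis of degree $d$ in each variable:

$$\omega+F=\sum_\alpha\gamma_\alpha B_\alpha,\qquad B_\alpha=\prod_i\binom d{\alpha_i}y_i^{\alpha_i}(1-y_i)^{d-\alpha_i}.$$

The Bernstein coefficients of a fixed polynomial differ from its values at $\alpha/d$ by $O(1/d)$, uniformly in $\alpha$. We can therefore fix $d\ge3$ with all $\gamma_\alpha>0$.

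On $Y$, the functions $p_\alpha=\gamma_\alpha B_\alpha/\omega$ are positive and have sum one. Their span contains $1/\omega$ and each $y_i=y_i\omega/\omega$. Every $p_\alpha$ is a constant times a product of integer powers of the $y_i$ and $1-y_i$. Hence $D_up_\alpha/p_\alpha$ is a polynomial in $y$ and $1/\omega$, and so it is a polynomial in the $p_\beta$.

Now take all ordered products of $e$ functions $p_\alpha$. They have sum one, and they span all polynomials of degree at most $e$ in the $p_\alpha$. Their logarithmic derivatives are sums of the $D_up_\alpha/p_\alpha$, so their degree is bounded independently of $e$. For large $e$, these products form the required frame. ❑

A general invariant set has a boundary and singular points, where it may touch unbounded parts of its Zariski closure. To separate these parts, we use resolution of singularities in the following known form.

*Theorem* (4.6) (*Equivariant resolution*): Let $Z$ be an integral affine variety over $\mathbb R$, and let $T$ be a proper reduced closed subvariety that contains the singular locus. There is a projective morphism $\pi:M\to Z$ with these properties:

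1) $M$ is smooth, and $\pi$ is an isomorphism over $Z\setminus T$.

2) $\pi^{-1}(T)$ is a union of smooth hypersurfaces $E_1,\dots,E_s$ with normal crossings.

3) Every derivation of $\mathbb R[Z]$ that preserves the ideal of $T$ lifts to a vector field on $M$ tangent to all $E_i$.

This is Hironaka's theorem in its functorial form [Koll07, Theorems 3.35 and 3.36], combined with the lifting of vector fields in [Greb10, section 4]. The latter is stated for a normal complex variety with a divisor. One reaches this setting by blowing up $T$ and normalizing. The derivations extend to the blow-up because they preserve its center, and to the normalization by [Seid66]. Functorial resolution commutes with the extension from $\mathbb R$ to $\mathbb C$.

We call an ideal *stable* if all $D_u$ preserve it. The generators of a stable ideal satisfy a linear differential equation along each solution. Its real and complex zero sets are therefore preserved by the local flows. For the dimension theory of semialgebraic sets, we refer to [Boch98, section 2.8].

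*Theorem* (4.7): Let $X\subset\mathbb R^n$ be compact, semialgebraic and invariant for (2-2). Then $X$ is the image of an algebraic piece under a coordinate projection that carries the flow of $\xi_u$ to that of $f_u$ for every $u$.

Proof:

Finitely many pieces $Y_j$ can be joined into one. We pad their coordinates with zeros, form $\bigcup_jY_j\times\{j\}$, and interpolate the vector fields in the last coordinate, which remains constant. It therefore suffices to write $X$ as a finite union of images. We use induction on $\dim X$, starting with the empty set.

1) *Removal of the boundary*: The ideal of $X$ is stable, and so are its minimal primes [Seid67]. We may thus assume that $X\subset Z(\mathbb R)$, where $Z$ is integral, has a stable ideal, and has dimension at most that of the original set.

The boundary of $X$ in $Z(\mathbb R)$ is invariant and semialgebraic, and its dimension is less than $\dim Z$. Let $T$ be the union of its Zariski closure and the singular locus of $Z$. The complex local flows preserve the singular locus. Hence $T$ is a proper subvariety with a stable ideal.

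The induction hypothesis applies to $X\cap T(\mathbb R)$. The remaining set $\Omega=X\setminus T(\mathbb R)$ is invariant, and it is open and closed in $Z(\mathbb R)\setminus T(\mathbb R)$.

2) *Resolution*: Apply theorem (4.6), with $M\subset Z\times\mathbb P^a$. Remove from $M$ the quadric on which the sum of the squares of the homogeneous coordinates vanishes. This leaves an affine variety with the same real points, which we again call $M$. We include $x_1,\dots,x_n$ among its coordinates. The lifted vector fields $\tilde f_u$ are then polynomial.

We regard $\Omega$ as a subset of $M(\mathbb R)$. It is open and closed in the complement of the $E_i$. Its closure is compact, because $\pi$ is proper on real points.

Let $q_i$ be a column of generators of the ideal of $E_i$. By tangency,

$$D_uq_i=H_{ui}\,q_i$$

for polynomial matrices $H_{ui}$.

3) *Cutting along the hypersurfaces*: Let $Y^*$ be the real algebraic set of all $(z,\theta_1,w_1,\dots,\theta_s,w_s)$ with $z\in M(\mathbb R)$ and

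$$|\theta_i|^2=1,\qquad q_i(z)=w_i^2\,\theta_i,\qquad \rho(z)\cdot\theta_i=0\ \text{ whenever }\rho\cdot q_i=0\text{ in }\mathbb R[M].$$

Here $w_i$ is a scalar, and $\rho$ runs through the vectors with entries in $\mathbb R[M]$.

Around any point of $M(\mathbb R)$, choose a small coordinate box $O$ in which the $E_i$ through that point are coordinate hyperplanes, with local algebraic equations $e_i=0$. Put $e_i=1$ for the other indices. On $O$, we have $q_i=e_in_i$ with a nowhere vanishing vector $n_i$. Locally, the relations $\rho$ are those of $n_i$, so their values at $z$ span $n_i(z)^\perp$.

Over $O$, the set $Y^*$ is therefore a disjoint union of relatively open and closed sheets

$$\theta_i=\varepsilon_i\,n_i/|n_i|,\qquad w_i^2=\varepsilon_i\,e_i\,|n_i|,\qquad\varepsilon_i\in\{1,-1\}.$$

A nonempty sheet lies over the closed orthant $\{\varepsilon_ie_i\ge0\text{ for all }i\}$, and its part over the open orthant is dense in it. The open orthant is connected. It is therefore contained in $\Omega$ or disjoint from $\Omega$.

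Let $Y$ be the closure of the part of $Y^*$ over $\Omega$. Over each $O$, it is a union of sheets. Hence $Y$ is open in $Y^*$. It is compact, because $z$, $\theta_i$ and $w_i$ are bounded on it.

4) *Vector fields*: Over $\Omega$, we have $\theta_i=q_i/|q_i|$ and $w_i=\pm|q_i|^{1/2}$. Along solutions, these functions satisfy the polynomial equations

$$z'=\tilde f_u(z),\qquad
\theta_i'=H_{ui}\theta_i-(\theta_i\cdot H_{ui}\theta_i)\,\theta_i,\qquad
w_i'=\tfrac12(\theta_i\cdot H_{ui}\theta_i)\,w_i .$$

The part of $Y^*$ over $\Omega$ is invariant under these equations, and so is its compact closure $Y$. Thus $Y$ is an algebraic piece. Its projection to the coordinates $x$ respects the flows, contains $\Omega$, and lies in $X$. ❑

## 4.5 The Realization Theorem

*Theorem* (4.8): Let $U$ be finite. For a nonempty set $\mathcal R$ of maps from inputs to outputs, the following statements are equivalent:

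(a) All members of $\mathcal R$ are responses of one network (2-1).

(b) All members of $\mathcal R$ are responses of one polynomial system, with initial states in a bounded invariant semialgebraic set.

(c) All members of $\mathcal R$ are responses of one lossless quadratic system, with initial states on the unit sphere.

Proof:

1) *(b) implies (a)*: The closure of the given set is compact, invariant and semialgebraic. By theorem (4.7), it is the image of an algebraic piece. By theorem (4.5), this piece carries a frame whose span contains the components of all $h_u$. Theorem (4.4) yields the network.

2) *(a) implies (c)*: For each unit $j$ and each $a\in U$, put

$$z_{ja}=(Av+Ba+b)_j,\qquad \tau_{ja}=\tanh z_{ja},\qquad s_{ja}=1/\cosh z_{ja}.$$

Under the input value $u$, the derivative $z_{ja}'$ is a linear form in the $\tau_{iu}$. Moreover,

$$\tau_{ja}^2+s_{ja}^2=1,\qquad \tau_{ja}'=(s_{ja}z_{ja}')\,s_{ja},\qquad s_{ja}'=-(s_{ja}z_{ja}')\,\tau_{ja}.$$

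Let $\zeta$ be the vector of all $\tau_{ja}$ and $s_{ja}$, scaled to length one. Then $\zeta'=J_u\zeta$, where $J_u$ is skew-symmetric and linear in $\zeta\otimes\zeta$. The tensor $\zeta\otimes\zeta$ evolves by the skew-symmetric matrix $J_u\otimes I+I\otimes J_u$. Therefore $x=(\zeta,\zeta\otimes\zeta)/\sqrt2$ is a unit vector that obeys a lossless quadratic system. For each $u$, the network output is linear in $x$.

3) *(c) implies (b)*: The unit sphere is bounded, invariant and algebraic. ❑

Step 2 remains valid if all weights of the network depend on $u$. An input that may exchange the entire set of weights thus produces no responses beyond those obtained by shifting thresholds.

The model of [Defo19] reads its output from the states. It is covered as follows.

*Theorem* (4.9): Let $U$ be finite. A map from inputs to outputs is a response of some system

$$x'=\tanh(Ax+Bu),\qquad y=Cx\tag{4-10}$$

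if and only if $y(t)=y_0+\int_0^t\tilde y(s)\,ds$, where $y_0$ is a constant and $\tilde y$ is a response of a lossless quadratic system with initial state on the unit sphere.

Proof:

In (4-10), the right derivative of $y$ is the output of a network (2-1). Theorem (4.8) gives the stated form.

Conversely, let $\tilde y$ be the output of (2-1) with initial state $v_0$. Put $x(t)=\int_0^t\tanh(Av+Bu+b)\,ds$. Then $v=v_0+Wx$, so

$$x'=\tanh(AWx+Bu+Av_0+b),\qquad y=y_0+Cx .$$

One further state, with no incoming weights and initial value $1$, supplies the constants. ❑

## 4.6 Criterion for a Given Differential Equation

The system (2-2) is *algebraically observable* if every coordinate $x_i$ is a polynomial in the components of finitely many functions $D_{u_1}\cdots D_{u_k}h_u$, $k\ge0$. This holds in particular if $y=x$.

*Theorem* (4.10): Let $U$ be finite, and let (2-2) be algebraically observable. A network reproduces (2-2) on $X_0$ if and only if $X_0$ is contained in a bounded invariant semialgebraic set.

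Proof:

Sufficiency follows from theorem (4.8). For necessity, replace the network by a lossless quadratic system on the unit sphere $\Sigma$, with outputs $\tilde h_u$. Consider

$$Z=\{(s,x)\in\Sigma\times\mathbb R^n:\ D_{u_1}\cdots D_{u_k}\tilde h_u(s)=D_{u_1}\cdots D_{u_k}h_u(x)\ \text{ for all }k,u,u_1,\dots,u_k\},$$

where each side is differentiated along its own system. This is the zero set of a stable ideal of the product system. By observability, $x$ is a polynomial function of $s$ on $Z$. Hence $Z$ is compact and therefore invariant. Its projection to $\mathbb R^n$ is compact and invariant, and it is semialgebraic by the Tarski-Seidenberg theorem.

Let $x_0\in X_0$, and let $s_0$ give the same outputs. Apply $u_1,\dots,u_k$ for small times $t_1,\dots,t_k$, and then switch to $u$. Differentiating the output once with respect to each $t_i$ at zero shows that $(s_0,x_0)\in Z$. Thus the projection contains $X_0$. ❑

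The *orbit* of $x_0$ consists of all points reached from $x_0$ by following the fields $f_u$ one after another, forward or backward in time.

*Theorem* (4.11): Let $U$ be finite and $y=x$. Assume that the $f_u$ and their iterated Lie brackets span $\mathbb R^n$ at $x_0$. Then a network reproduces (2-2) on $\{x_0\}$ if and only if the orbit of $x_0$ is bounded. If $x_0$ and the coefficients of the $f_u$ are rational, this condition is decidable.

Proof:

Let $R$ be the set where the fields and their brackets span $\mathbb R^n$. Its complement is algebraic. By the Chow-Rashevskii theorem, each connected component of $R$ lies in one orbit. By the Hermann-Nagano theorem, the dimension of the span is constant along each orbit of analytic vector fields (see [Jurd97] for both).

The orbit of $x_0$ is thus a component of $R$, and so it is semialgebraic. If it is bounded, the solutions in it exist for all time, and it is invariant. Conversely, every invariant set through $x_0$ contains the orbit. Theorem (4.10) gives the equivalence.

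The modules over $\mathbb Q[x]$ generated by the brackets of length at most $j$ form an ascending chain, which becomes stationary. Once two consecutive modules agree, the Leibniz rule shows that all later ones agree. Gröbner bases detect this equality and so give a finite description of $R$. The component of $x_0$ can then be computed and tested for boundedness [Basu06]. ❑

# 5. APPLICATION TO MECHANICAL AND CHAOTIC SYSTEMS

## 5.1 Circular Pendulum

The frictionless pendulum in [Cozz95, section 5.3] has two angles $\xi,\varphi$ and positive constants $A,B,C,D$ with $AC<1$. Its equations are equivalent to

$$\begin{aligned}
\xi''+A\cos(\varphi-\xi)\,\varphi''&=A\sin(\varphi-\xi)\,\varphi'^2+B\sin\xi,\\
\varphi''+C\cos(\varphi-\xi)\,\xi''&=-C\sin(\varphi-\xi)\,\xi'^2+D\sin\varphi .
\end{aligned}$$

They become polynomial in the two velocities, the sines and cosines of the angles, and $1/(1-AC\cos^2(\varphi-\xi))$. The energy

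$$H=\tfrac12C\xi'^2+\tfrac12A\varphi'^2+AC\cos(\varphi-\xi)\,\xi'\varphi'+BC\cos\xi+AD\cos\varphi$$

is conserved, and its kinetic part is uniformly positive definite.

For each $E$, the physical states with $H\le E$ therefore form a compact invariant semialgebraic set. One finite network reproduces all these motions for all time. The angles themselves are obtained as two additional states that integrate the velocities.

## 5.2 Lorenz System

With positive parameters, the Lorenz system has constant negative divergence. A bounded invariant semialgebraic set is mapped onto itself by a flow that shrinks volume, so its volume is zero. Such a set lies in the zero set of a nonzero polynomial. By theorem (4.10), the same holds for the initial values whose solutions are reproduced by any one network. In particular, no network reproduces the Lorenz system on an open set.

The obstacle disappears if the speed along the trajectories may change slightly. The normalization used below is modeled on Hofbauer's passage from Lotka-Volterra to replicator equations [Hofb81].

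*Theorem* (5.1): Let $U$ be finite and $d\ge1$. Let $X\subset\mathbb R^n$ be an open simplex with barycentric coordinates $b_0,\dots,b_n$, and put

$$\rho=(n+1)^2\Big/\sum_ib_i^{-1}.$$

For all polynomial fields $f_u$ of degree at most $d$, a network reproduces

$$x'=\rho(x)f_u(x),\qquad y=x$$

on $X$. For fixed $|U|$, its size is polynomial in $\binom{n+d}d$. Only $W$ depends on the $f_u$, and it depends linearly on their coefficients.

Proof:

Let $B_\alpha$ be the Bernstein polynomials of degree $d$ on the simplex, and put

$$p_{i\alpha}=B_\alpha\,b_i^{-1}\Big/\sum_jb_j^{-1}.$$

These functions are positive and have sum one. Their span contains the $B_\alpha$, and hence the coordinates $x$. It also contains the functions $\omega_i=b_i^{-1}/\sum_jb_j^{-1}$.

Along $\rho f_u$, the function $b_i'/b_i$ is $\omega_i$ times a polynomial of degree at most $d$, so it lies in the same span. In particular, it is bounded, and $X$ is invariant. Furthermore,

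$$\frac{p_{i\alpha}'}{p_{i\alpha}}=\sum_j(\alpha_j+\omega_j)\frac{b_j'}{b_j}-\frac{b_i'}{b_i}$$

has degree at most two in the $p_{j\beta}$. The ordered products of two such functions thus form a frame, and theorem (4.4) applies.

The frame does not depend on the $f_u$, so neither do $S$, $V$, the units or the initial states. The functions $D_ug/g$ depend linearly on $f_u$. Expanding them in a fixed basis of shares makes $W$ linear in the coefficients. ❑

If the simplex is dilated about its centroid, then $\rho\to1$ uniformly on compact sets, while the size of the network stays the same. A network of fixed size can therefore trace all trajectories of the Lorenz attractor exactly, with an arbitrarily small relative error in speed.

## 5.3 Infinite Input Sets

Consider the response

$$y(t)=\cos t\cdot\tanh u(t).$$

It comes from a rotation of the circle, with an output that is linear in the state for each $u$. By theorem (4.8), it is a network response for every finite $U\subset\mathbb R$.

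Now let $U$ have an accumulation point in $\mathbb R$, and suppose that a network produces this response. Keep the input constant before time $t$, and vary its value at $t$. We obtain

$$\sum_jC_j\tanh\big(a_j(t)+B_ju\big)=\cos t\cdot\tanh u$$

for all $u\in U$, and hence as an identity of meromorphic functions of $u$. At $u=i\pi/2$, the right side has the residue $\cos t$. The residue of the left side is a sum of some of the numbers $C_j/B_j$ with $B_j\ne0$, so it takes only finitely many values. This contradiction shows that theorem (4.8) does not extend to such input sets.

# 6. CONCLUSIONS

We have characterized the exact behaviors of continuous-time tanh networks with finitely many input values. For a polynomial system whose state is observed, the deciding property is the existence of a bounded semialgebraic set that is invariant in both directions of time. The degree of the equations plays no role, and neither does the way in which the input enters them. The circular pendulum, which was the hardest example for the approximate design in [Cozz95], has this property on every bounded energy range. The Lorenz system, which was approximated well, lacks it on every open set.

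The results concern what a network can represent. Our networks are very large, and theorem (4.8) gives no general bound on their size. They need exact weights and initial states, and we make no claim about perturbations or training. Networks with a leak term, networks in discrete time, and activations other than tanh and the logistic function are not covered.
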